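\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title[Exact inference in $\alpha$-Brownian bridge]{Exact inference in $\alpha$-Brownian bridge \\ with arbitrary scaling functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  An $\alpha$-Brownian bridge is observed up to a time $T<1$ in order to test $\alpha=\alpha_0$ against $\alpha=\alpha_1$. G\"orgens found the null distribution of the likelihood ratio for constants $\alpha_0,\alpha_1\geq 0$ with $\alpha_0+\alpha_1\geq 1$. We find its distribution for any two square integrable functions $\alpha_0,\alpha_1$, under any third such function. It is given by two Smirnov series, which always converge faster than geometrically. For constant parameters the integrands are elementary and the error after $n$ terms has an explicit bound of order $e^{-Cn^2}$. We then determine exactly the levels at which the Neyman--Pearson test has a monotone power function. This yields optimal tests for composite hypotheses and exact confidence intervals for $\alpha$.
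\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

Let $W$ be a standard Brownian motion, fix $0<T<1$, and let $X$ solve
\begin{equation}\label{E:SDE}
  dX_t = dW_t - \frac{\alpha(t) X_t}{1-t}\,dt, \qquad X_0=0, \quad 0\leq t\leq T,
\end{equation}
where the scaling function $\alpha$ belongs to the real space $L_2([0,T])$. A constant $\alpha>0$ gives the $\alpha$-Brownian bridge, stopped before it is pinned at time $1$. We keep this name for every $\alpha$. We write $\Prob^{(\alpha)}$ for the law of the solution on $C([0,T])$, and from now on $X$ is the coordinate process.

For two distinct elements $\alpha_0,\alpha_1$ of $L_2([0,T])$ consider the problem
\begin{equation}\label{E:Problem}
  H_0:\alpha=\alpha_0 \qquad\text{vs.}\qquad H_1:\alpha=\alpha_1.
\end{equation}
By the Neyman--Pearson Lemma, the most powerful test rejects $H_0$ for large values of $\phi:=d\Prob^{(\alpha_1)}/d\Prob^{(\alpha_0)}$. Its critical value is a quantile of $\phi$ under $\Prob^{(\alpha_0)}$. Its power function requires the distribution of $\phi$ under all the other measures $\Prob^{(\alpha)}$ as well.

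The main theorem of G\"orgens~\cite{Gor14} gives this distribution when $\alpha_0,\alpha_1$ are non-negative constants, $\alpha_0+\alpha_1\geq 1$, and $\alpha=\alpha_0$. In that case $\ln\phi$ is an affine function of a squared $L_2$-norm of $X$, so a Karhunen-Lo\`eve expansion and Smirnov's formula can be used. Our purpose is to remove all of these restrictions.

Put
\begin{equation}\label{E:abc}
  a(t)=\frac{\alpha(t)}{1-t}, \qquad b(t)=\frac{\alpha_0(t)-\alpha_1(t)}{1-t}, \qquad c(t)=\frac{\alpha_0(t)^2-\alpha_1(t)^2}{(1-t)^2}.
\end{equation}
Girsanov's formula (see Section~\ref{SS:LR}) gives
\begin{equation}\label{E:Phi}
  \phi=x_*e^{Q/2}, \qquad x_*:=\exp\Big(-\frac12\int_0^T b\,dt\Big),
\end{equation}
where
\begin{equation}\label{E:Q}
  Q=2\int_0^T bX\,dX+\int_0^T cX^2\,dt+\int_0^T b\,dt.
\end{equation}
If $b$ is smooth, then $Q=b(T)X_T^2+\int_0^T(c-b')X^2\,dt$, and this form is in general indefinite. If $b$ is only square integrable, even this integration by parts is unavailable. We therefore work with a linear system in which $b$ is not differentiated. For complex $u$ put $p=ub-a$, and consider
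\begin{equation}\label{E:System}
  y'=py+z, \qquad z'=(a^2-uc-p^2)\,y-pz.
\end{equation}
Let $y(t,u),z(t,u)$ be the solution with $y(0,u)=0$ and $z(0,u)=1$, and define
\begin{equation}\label{E:F}
  F(u):=\exp\Big(-\int_0^T a\,dt\Big)\,z(T,u).
\end{equation}
We will see that $F$ is entire, that $F(0)=1$, and that all zeros of $F$ are real and simple. We number them as
\[ \dots<u_{-2}<u_{-1}<0<u_1<u_2<\cdots. \]
If one half-line contains only finitely many zeros, the remaining $u_k$ on that side are set equal to $+\infty$ or $-\infty$, and an integral with two equal infinite limits is zero. Our main result is the following.

\begin{theorem}\label{T:Main}
  Let $\alpha_0,\alpha_1,\alpha\in L_2([0,T])$ with $\alpha_0\neq\alpha_1$. The distribution function of $\phi$ under $\Prob^{(\alpha)}$ is continuous, and
  \[ \Prob^{(\alpha)}(\phi\leq x)=\begin{cases} D^-(x), & 0<x<x_*,\\ 1-D^+(x), & x>x_*,\end{cases} \]
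  where, with oriented integrals,
  \[ D^\pm(x)=\frac1\pi\sum_{k=1}^\infty(-1)^{k+1}\int_{u_{\pm(2k-1)}}^{u_{\pm 2k}}\frac{(x_*/x)^u}{u\sqrt{|F(u)|}}\,du. \]
  In the stated ranges of $x$ the series converge absolutely, and the error after $n\geq1$ terms is $O(e^{-Cn})$ for every $C>0$. This error is at most
  \[ \frac{(x_*/x)^r}{2\sqrt{F(r)}} \]
  for every real $r$ strictly between $u_{\pm2n}$ and $u_{\pm(2n+1)}$.
\end{theorem}

For the rest of the introduction let $\alpha_0,\alpha_1,\alpha$ be real constants, and write
\[ S=-\ln(1-T), \qquad \theta=\alpha-1/2, \qquad \kappa=\alpha_0+\alpha_1-1. \]
Then, as in~\cite{Gor14}, $\phi=\exp((\alpha_0-\alpha_1)(\psi_\kappa-S)/2)$ with
\begin{equation}\label{E:Psi}
  \psi_\kappa=\frac{X_T^2}{1-T}+\kappa\int_0^T\frac{X_t^2}{(1-t)^2}\,dt.
\end{equation}
Here $F(u)=\Delta((\alpha_0-\alpha_1)u)$ for the entire function
\begin{equation}\label{E:Delta}
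  \Delta(u)=e^{-\theta S}\bigg(\cosh\big(S\sqrt{\theta^2-\kappa u}\big)+(\theta-u)\,\frac{\sinh\big(S\sqrt{\theta^2-\kappa u}\big)}{\sqrt{\theta^2-\kappa u}}\bigg).
\end{equation}

\begin{theorem}\label{T:Const}
  Let $\alpha,\kappa\in\R$.
  \begin{enumerate}
    \item Let $\kappa\neq0$, and put $d_0=0$ and $d_k=(\theta^2+k^2\pi^2/S^2)/\kappa$ for $k\geq1$. For each $k\geq1$, $\Delta$ has exactly one zero $v_k$ between $d_{k-1}$ and $d_k$. If $\kappa x>0$, then
      \[ \frac1\pi\sum_{k=1}^\infty(-1)^{k+1}\int_{v_{2k-1}}^{v_{2k}}\frac{e^{-xu/2}}{u\sqrt{|\Delta(u)|}}\,du=\begin{cases}\Prob^{(\alpha)}(\psi_\kappa>x), & \kappa>0,\\ \Prob^{(\alpha)}(\psi_\kappa\leq x), & \kappa<0.\end{cases} \]
      The error after $n\geq1$ terms is at most
      \begin{equation}\label{E:Error}
        \frac12\exp\bigg(\frac{\theta S}{2}-\frac{x}{2\kappa}\Big(\theta^2+\frac{4\pi^2n^2}{S^2}\Big)\bigg).
      \end{equation}
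    \item Let $\kappa\leq0$. Then $\Delta$ has exactly one positive zero $v_0$, and for $x\geq0$
      \begin{equation}\label{E:Single}
        \Prob^{(\alpha)}(\psi_\kappa>x)=\frac1\pi\int_{v_0}^\infty\frac{e^{-xu/2}}{u\sqrt{-\Delta(u)}}\,du.
      \end{equation}
  \end{enumerate}
\end{theorem}

Since $\psi_\kappa>0$ almost surely when $\kappa\geq0$, this determines the distribution for all $\kappa$. The series of~\cite{Gor14} is the case $\kappa>0$, $\alpha=\alpha_0$ of~(i), and the Karhunen-Lo\`eve eigenvalues used there are the numbers $1/v_k$.

We next use these formulas to study the power function. Fix a level $0<q<1$. The Neyman--Pearson test for~\eqref{E:Problem} rejects on $\{\psi_\kappa\leq x_q\}$ if $\alpha_0<\alpha_1$ and on $\{\psi_\kappa>x_q\}$ if $\alpha_0>\alpha_1$, where $x_q$ is the unique number that makes the size equal to $q$. Let $\beta(\alpha)$ be the rejection probability under $\Prob^{(\alpha)}$. Let $A_0$ and $A_1$ be the two disjoint closed half-lines with endpoints $\alpha_0$ and $\alpha_1$, respectively. Finally put
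\[ q_*:=\Prob^{(\alpha_0)}(\psi_\kappa>0). \]
This number equals $1$ if $\alpha_0+\alpha_1\geq1$. Otherwise it lies in $(0,1)$ and is given by~\eqref{E:Single}.

\begin{theorem}\label{T:Power}
  Let $\alpha_0\neq\alpha_1$ be real. The power function $\beta$ is monotone on $\R$ if and only if
  \begin{equation}\label{E:Level}
    q\geq1-q_* \quad\text{(when $\alpha_0<\alpha_1$)}, \qquad q\leq q_* \quad\text{(when $\alpha_0>\alpha_1$)}.
  \end{equation}
  More precisely:
  \begin{enumerate}
    \item If~\eqref{E:Level} holds, then $\beta$ is strictly monotone. The test is an unbiased test of level $q$ for $\alpha\in A_0$ against $\alpha\notin A_0$. Among all tests of level $q$ for $\alpha\in A_0$ it maximizes the minimal power over $A_1$.
    \item If~\eqref{E:Level} fails, then $\beta$ is still strictly monotone on $(-\infty,(\alpha_0+\alpha_1)/2]$. But as $\alpha\to\infty$ we have $\beta(\alpha)\to0$ if $\alpha_0<\alpha_1$, and $\beta(\alpha)\to1$ if $\alpha_0>\alpha_1$. In the first case the test is biased, and in the second its size over $A_0$ is $1$.
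  \end{enumerate}
\end{theorem}

For $\alpha_0+\alpha_1\geq1$ the monotonicity follows from the standard comparison theorem for $X^2$. The substance of Theorem~\ref{T:Power} lies in the case $\alpha_0+\alpha_1<1$, where the two terms of~\eqref{E:Psi} move in opposite directions under that comparison.

The same case is needed for confidence intervals. The maximum-likelihood estimator of $\alpha\in\R$ is
\[ \hat\alpha=\frac12+\Big(S-\frac{X_T^2}{1-T}\Big)\Big/\Big(2\int_0^T\frac{X_t^2}{(1-t)^2}\,dt\Big). \]
Hence, for every real $\xi$, Theorem~\ref{T:Const} gives
\begin{equation}\label{E:MLE}
  K(\alpha,\xi):=\Prob^{(\alpha)}(\hat\alpha\geq\xi)=\Prob^{(\alpha)}(\psi_{2\xi-1}\leq S).
\end{equation}

\begin{cor}\label{C:CI}
  For every $\xi\in\R$ the function $K(\cdot,\xi)$ is a strictly increasing bijection from $\R$ onto $(0,1)$. For $0<q<1$, the set
  \[ \{\alpha\in\R: q/2\leq K(\alpha,\hat\alpha)\leq1-q/2\} \]
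  is a non-empty compact interval which covers the true parameter with probability exactly $1-q$.
\end{cor}

The model with constant $\alpha$ goes back to Brennan and Schwartz~\cite{Bre90}, and continuous scaling functions were introduced by Barczy and Kern~\cite{BarKer}. Karhunen-Lo\`eve expansions are computed in~\cite{BarIgl} and~\cite{Gor14}. The expression~\eqref{E:Delta} is not new: it is the analytic continuation of the one in the joint Laplace transform of Barczy and Pap~\cite{BarPap}. Large deviation approximations for the likelihood ratio are given in~\cite{Zha13} for the bridge and in~\cite{Ber02,Gap08} for Ornstein-Uhlenbeck processes. For $\alpha_0=1/2$ the test is the limiting form of a point optimal unit root test~\cite{ERS96}. Interval estimation and composite hypotheses for $\alpha$ were raised as open problems by G\"orgens and Thulin~\cite[Section~4]{GorThu}, and Theorem~\ref{T:Power} and Corollary~\ref{C:CI} address them. The construction in the corollary is the classical inversion of a distribution function, used for autoregressions by Andrews~\cite{And93}; what has to be proved is the monotonicity.

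Our method also builds on earlier work. The passage from a Riccati equation to a Laplace transform is the Cameron--Martin method as used in~\cite{PitYor} and~\cite{LipShi}. The series is due to Smirnov~\cite{Smi37}. Martynov~\cite{Mar75,Mar77} studied the computation for definite and indefinite forms, conditions under which Smirnov's formula holds for infinite forms, and multiple eigenvalues. Numerical Fourier inversion, as in~\cite{Imh61}, is an alternative for computing single probabilities. The new point in Theorem~\ref{T:Main} is that, for likelihood ratios in the model~\eqref{E:SDE}, the series needs no assumption of sign, smoothness or summability. The reason is that~\eqref{E:System} has trace zero, which forces a lower bound on $|F|$ somewhere in each gap between zeros of the same sign.

In Section~\ref{S:Prel} we derive the likelihood ratio and its transform. Section~\ref{S:Smirnov} contains a Smirnov formula with a remainder term and the proof of Theorem~\ref{T:Main}. The results for constant parameters are proved in Section~\ref{S:OU} by way of Ornstein-Uhlenbeck processes. Three computational lemmas are deferred to Section~\ref{S:Details}.

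\section{Preliminary results}\label{S:Prel}

In Sections~\ref{S:Prel} and~\ref{S:Smirnov} the special form~\eqref{E:abc} matters only when we speak of $\phi$. Otherwise $T$ may be any positive number, $a,b\in L_2([0,T])$ and $c\in L_1([0,T])$ are arbitrary real functions, and $Q$ and $F$ are defined by \eqref{E:Q}--\eqref{E:F}. Integrals without limits are over $[0,T]$.

\subsection{The likelihood ratio}\label{SS:LR}

Let $\Prob_a$ be the law of the solution of $dX=dW-aX\,dt$, $X_0=0$, and let $\E_a$ be the corresponding expectation. The integral $\int a^2X^2dt$ is finite for every continuous path. By~\cite[Theorem~7.7]{LipShi} this implies that $\Prob_a$ is equivalent to the Wiener measure $\Prob_0$, with density
\begin{equation}\label{E:Density}
  L_a=\exp\Big(-\int aX\,dX-\frac12\int a^2X^2\,dt\Big).
\end{equation}
The quotient of two such densities is~\eqref{E:Phi}. Different elements $a$ give different laws, because the law determines the drift. So $\phi$ is not almost surely constant.

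\subsection{The Laplace transform}

The coefficients of~\eqref{E:System} are polynomials in $u$ with coefficients in $L_1([0,T])$. Picard iteration shows that the fundamental matrix $\Phi(t,u)$, with $\Phi(0,u)$ the identity, is entire in $u$. Its second column is $(y,z)$. The system has trace zero, so
\begin{equation}\label{E:Det}
  \det\Phi(t,u)=1.
\end{equation}
Thus $F$ is entire and real on $\R$. For $u=0$ we have $z'=az$, so $F(0)=1$. Lemma~\ref{L:Growth} in Section~\ref{S:Details} shows that
\begin{equation}\label{E:Growth}
  \ln\|\Phi(T,u)\|=o(|u|) \qquad\text{as } |u|\to\infty,
\end{equation}
where $\|\cdot\|$ is the operator norm.

\begin{prop}\label{P:Laplace}
  For all real $u$ close to $0$ we have $\E_a e^{uQ/2}=F(u)^{-1/2}$.
\end{prop}

\begin{proof}
  Let $(\hat y,\hat z)$ solve~\eqref{E:System} with $\hat y(T)=1$ and $\hat z(T)=0$. By~\eqref{E:Det}, $\hat y(0)=z(T,u)$. For $u=0$ we have $\hat z=0$ and $\hat y(t)=\exp(\int_t^Ta)$. Hence $\hat y>0$ on $[0,T]$ for all real $u$ close to $0$. For such $u$ put $R=\hat z/\hat y$ and $g=p+R=\hat y'/\hat y$. Then $g\in L_2([0,T])$, the function $R$ is absolutely continuous, and
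  \[ R'=a^2-uc-g^2, \qquad R(T)=0. \]
  It\^o's formula for $RX^2/2$ gives
  \[ 0=\int RX\,dX+\frac12\int R'X^2\,dt+\frac12\int R\,dt. \]
  Adding this to $uQ/2+\ln L_a$, we obtain
  \[ \frac{uQ}{2}+\ln L_a=\int gX\,dX-\frac12\int g^2X^2\,dt+\frac12\int(g+a)\,dt. \]
  The first two terms on the right equal $\ln L_{-g}$, and $\E_0L_{-g}=1$. Since $\int g\,dt=-\ln\hat y(0)$, we conclude that
  \[ \E_ae^{uQ/2}=\exp\Big(\frac12\int(g+a)\,dt\Big)=F(u)^{-1/2}. \qedhere \]
\end{proof}

\section{A Smirnov expansion of the distribution of $\phi$}\label{S:Smirnov}

\subsection{A generalized Smirnov formula}

In this subsection $F$ is any non-constant entire function which is real on $\R$, has only real and simple zeros, and satisfies $F(0)=1$ and $\ln^+|F(u)|=o(|u|)$. Its zeros are numbered as in Section~\ref{S:Intro}. We let $Q$ be any random variable with $\E e^{uQ/2}=F(u)^{-1/2}$ for real $u$ close to $0$. For a fixed $x>0$ put
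\[ I_k=\frac1\pi\int_{u_{2k-1}}^{u_{2k}}\frac{e^{-xu/2}}{u\sqrt{|F(u)|}}\,du, \qquad E_n=\Prob(Q>x)-\sum_{k=1}^n(-1)^{k+1}I_k. \]

\begin{theorem}[Smirnov's formula with a remainder]\label{T:Smirnov}
  The distribution of $Q$ has no atoms. Moreover:
  \begin{enumerate}
    \item If $n\geq1$ and $u_{2n}<r<u_{2n+1}$, then $|E_n|\leq e^{-xr/2}/(2\sqrt{F(r)})$.
    \item If $F$ has finitely many positive zeros, then $\Prob(Q>x)=\sum_k(-1)^{k+1}I_k$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Hadamard's factorization theorem gives
  \[ F(u)=e^{\nu u}\prod_k(1-u/u_k)e^{u/u_k}, \qquad \nu\in\R, \quad \sum_ku_k^{-2}<\infty, \]
  where $k$ runs over the indices of all zeros. There is at least one zero, since otherwise the growth condition would force $\nu=0$ and $F=1$. Let $\NN_k$ be independent standard normal variables. The moment generating functions of $Q$ and $-\nu+\sum_k(\NN_k^2-1)/u_k$ agree near $0$, so these variables have the same law. Therefore $Q$ has no atoms, and $\E e^{uQ/2}=F(u)^{-1/2}$ on the whole strip $u_{-1}<\Re u<u_1$. We continue this branch of $F^{-1/2}$ to the upper half-plane and put
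  \[ H(u)=u^{-1}e^{-xu/2}F(u)^{-1/2}. \]

  For real $r,t$ with $F(r)\neq0$ the factorization yields
  \begin{equation}\label{E:Vertical}
    |F(r+it)|=|F(r)|\prod_k\Big(1+\frac{t^2}{(r-u_k)^2}\Big)^{1/2}.
  \end{equation}
  Hence $H(r+it)=O(t^{-3/2})$ as $t\to\infty$, and for such $r>0$ we may define
  \[ J(r)=\frac1\pi\Im\int_r^{r+i\infty}H(u)\,du. \]
  For $0<\Re u<u_1$ we have $\int_\R e^{u\xi/2}\,\Prob(Q>\xi)\,d\xi=2u^{-1}F(u)^{-1/2}$. Fourier inversion and conjugate symmetry therefore give $\Prob(Q>x)=J(r_0)$ for $0<r_0<u_1$.

  Let $r>r_0$ with $F(r)\neq0$. We apply Cauchy's theorem in the half-strip $r_0\leq\Re u\leq r$, $\Im u>0$. By~\eqref{E:Vertical} and continuity, $|F(v+it)|\geq|F(v+i)|$ for real $v$ and $t\geq1$. So $H(v+it)\to0$ as $t\to\infty$, uniformly in $v\in[r_0,r]$. The singularities at the zeros of $F$ have order $1/2$, so small half-circles around them contribute nothing in the limit. Passing above a zero from left to right decreases $\arg F$ by $\pi$. The boundary value of $F^{-1/2}$ on $(u_j,u_{j+1})$, $j\geq1$, is thus $i^j|F|^{-1/2}$. Taking imaginary parts, we get
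  \begin{equation}\label{E:Shift}
    \Prob(Q>x)=\frac1\pi\sum_{k\geq1:\,u_{2k-1}<r}(-1)^{k+1}\int_{u_{2k-1}}^{\min(u_{2k},r)}\frac{e^{-xu/2}}{u\sqrt{|F(u)|}}\,du+J(r).
  \end{equation}
  Suppose that $(0,r)$ contains $j\geq1$ zeros. Each of them satisfies $|r-u_k|<r$, so~\eqref{E:Vertical} gives
  \begin{equation}\label{E:J}
    |J(r)|\leq\frac{e^{-xr/2}}{\pi\sqrt{|F(r)|}}\int_0^\infty(1+t^2)^{-1/2-j/4}\,dt.
  \end{equation}
  For $j=2n\geq2$ we have $F(r)>0$, and the last integral is at most $\pi/2$. This proves~(i).

  For~(ii) we claim that $|F(r)|\geq e^{-xr/2}$ for some arbitrarily large $r$. Otherwise $F(u)F(-u)$ would tend to $0$ at both ends of the real axis. An entire function of exponential type zero that is bounded on $\R$ is constant (\cite[Theorem~6.2.4]{Boas} and Liouville's theorem), so this would contradict $F(0)=1$. Along such $r$ we have $e^{-xr/2}|F(r)|^{-1/2}\to0$. If there is a positive zero, then (ii) follows from~\eqref{E:Shift} and~\eqref{E:J}. If there is none, Markov's inequality gives $\Prob(Q>x)\leq e^{-xr/2}F(r)^{-1/2}\to0$.
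\end{proof}

\begin{remark}
  With infinitely many zeros the series can diverge, even if the numbers $1/u_k$ are positive, distinct and summable. Let $F(u)=\prod_k(1-u/u_k)$ have the zeros $j^2+l\varepsilon_j$, where $j\geq1$, $l=0,1,2,3$ and $\varepsilon_j=e^{-j^3}$. Then $\sum_k1/u_k<7$, so $|F(u)|\leq(3\varepsilon_j)^4e^{7u}$ on $[j^2,j^2+\varepsilon_j]$. Consequently
  \[ I_{2j-1}\geq\frac{e^{-(x+7)(j^2+1)/2}}{9\pi(j^2+1)\varepsilon_j}\longrightarrow\infty. \]
  Convergence must therefore come from the structure of the model.
\end{remark}

\subsection{The expansion for the $\alpha$-Brownian bridge}\label{SS:Expansion}

We return to the function $F$ of~\eqref{E:F}.

\begin{prop}\label{P:Zeros}
  \begin{enumerate}
    \item Every zero $v$ of $F$ is real, and $v\,y(T,v)F'(v)<0$. In particular, $v$ is simple.
    \item Strictly between two consecutive zeros of $F$ of the same sign there is a point $r$ with $y(T,r)=0$. At such a point
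      \[ |F(r)|\geq\exp\Big(-\int a\,dt\Big)\,\|\Phi(T,r)\|^{-1}. \]
  \end{enumerate}
\end{prop}

\begin{proof}
  On absolutely continuous functions which vanish at $0$ and have a square integrable derivative, define the symmetric bilinear forms
  \[ \mathcal{E}(f,g)=\int(f'+af)(g'+ag)\,dt, \qquad \mathcal{B}(f,g)=\int\big(b\,(fg)'+cfg\big)\,dt. \]
  If $f\neq0$, then $\mathcal{E}(f,\bar f)>0$, because $f'+af=0$ and $f(0)=0$ imply $f=0$. The number $\mathcal{B}(f,\bar f)$ is real. Write $y_u=y(\cdot,u)$. This function belongs to our class. It is not identically zero, since otherwise $z=y'-py$ would vanish too.

  Substituting $z=y'-py$ and using~\eqref{E:System}, we find
  \[ (zf)'=y'f'-p\,(yf)'+(a^2-uc)\,yf. \]
  Integration gives
  \begin{equation}\label{E:Green}
    z(T,u)f(T)=\mathcal{E}(y_u,f)-u\,\mathcal{B}(y_u,f).
  \end{equation}
  Let $F(v)=0$. Taking $u=v$ and $f=\bar y_v$ yields $v\,\mathcal{B}(y_v,\bar y_v)=\mathcal{E}(y_v,\bar y_v)>0$, so $v$ is real. Next apply~\eqref{E:Green} at $u$ with $f=y_v$ and at $v$ with $f=y_u$, and subtract:
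  \[ z(T,u)\,y(T,v)=(v-u)\,\mathcal{B}(y_u,y_v). \]
  As $u\to v$, we have $y_u\to y_v$ uniformly and $y_u'\to y_v'$ in $L_2$. Hence
  \[ v\,y(T,v)\,\partial_uz(T,v)=-v\,\mathcal{B}(y_v,y_v)<0, \]
  which is~(i).

  At consecutive simple zeros, $F'$ has opposite signs. If the two zeros have the same sign, then by~(i) the values of $y(T,\cdot)$ there have opposite signs. So $y(T,r)=0$ for some $r$ in between. At this point~\eqref{E:Det} reads $\Phi_{11}(T,r)\,z(T,r)=1$, which gives the bound in~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Main}]
  Consider first general $a,b,c$ for which $Q$ is not almost surely constant. By Propositions~\ref{P:Laplace} and~\ref{P:Zeros} and by~\eqref{E:Growth}, Theorem~\ref{T:Smirnov} applies under $\Prob_a$. We show that for $x>0$
  \begin{equation}\label{E:Upper}
    \Prob_a(Q>x)=\frac1\pi\sum_{k=1}^\infty(-1)^{k+1}\int_{u_{2k-1}}^{u_{2k}}\frac{e^{-xu/2}}{u\sqrt{|F(u)|}}\,du.
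  \end{equation}
  If there are finitely many positive zeros, this is Theorem~\ref{T:Smirnov}(ii). Otherwise Proposition~\ref{P:Zeros}(ii) and~\eqref{E:Growth} provide points $r_n\in(u_{2n},u_{2n+1})$ with $F(r_n)\geq e^{-o(r_n)}$. Theorem~\ref{T:Smirnov}(i) then gives
  \[ |E_n|\leq\exp\big(-xr_n/2+o(r_n)\big). \]
  By Jensen's formula and~\eqref{E:Growth}, $F$ has $o(r)$ zeros in the disc $|u|\leq r$. Hence $r_n/n\to\infty$, and $E_n=O(e^{-Cn})$ for every $C$. This proves~\eqref{E:Upper}. The convergence is absolute because $I_n\leq|E_{n-1}|+|E_n|$.

  Replacing $(b,c)$ by $(-b,-c)$ turns $Q$ into $-Q$ and $F(u)$ into $F(-u)$. For $x<0$ we therefore have
  \begin{equation}\label{E:Lower}
    \Prob_a(Q\leq x)=\frac1\pi\sum_{k=1}^\infty(-1)^{k+1}\int_{u_{-(2k-1)}}^{u_{-2k}}\frac{e^{-xu/2}}{u\sqrt{|F(u)|}}\,du,
  \end{equation}
  with the corresponding error bounds.

  Now take $a,b,c$ from~\eqref{E:abc}. By~\eqref{E:Phi}, $\phi\leq x$ if and only if $Q\leq2\ln(x/x_*)$. Inserting this threshold in~\eqref{E:Upper}, \eqref{E:Lower} and Theorem~\ref{T:Smirnov}(i) gives all the assertions.
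\end{proof}

\section{Ornstein-Uhlenbeck processes}\label{S:OU}

Let $\alpha$ be constant, and put $Y_t=e^{t/2}X_{1-e^{-t}}$ for $0\leq t\leq S$. Under $\Prob^{(\alpha)}$ this standard time change satisfies
\[ dY_t=dB_t-\theta Y_t\,dt, \qquad Y_0=0, \]
where $B_t=\int_0^{1-e^{-t}}(1-s)^{-1/2}dW_s$ is a Brownian motion. So $Y$ has the law $\Prob_\theta$ on $C([0,S])$, and
\begin{equation}\label{E:PsiY}
  \psi_\kappa=Y_S^2+\kappa\int_0^SY^2\,dt=2\int_0^SY\,dY+\kappa\int_0^SY^2\,dt+S.
\end{equation}
The results of this section thus hold equally for Ornstein-Uhlenbeck processes started at $0$, with any real drift parameter.

The measure $\Prob_\theta$ charges every non-empty open set of paths starting at $0$, and $\psi_\kappa$ is a continuous functional of the path. The support of $\psi_\kappa$ is therefore $[0,\infty)$ for $\kappa\geq0$ and $\R$ for $\kappa<0$. Together with the absence of atoms, this shows that $x_q$ exists and is unique, and that $0<q_*<1$ for $\kappa<0$.

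\subsection{The distribution of $\psi_\kappa$}

\begin{proof}[Proof of Theorem~\ref{T:Const}]
  By~\eqref{E:PsiY}, $\psi_\kappa$ is the functional~\eqref{E:Q} on $[0,S]$ with $b=1$ and $c=\kappa$, and we take $a=\theta$. Put $\zeta=\theta^2-\kappa u$. The matrix of~\eqref{E:System} is constant, and its square is $\zeta$ times the identity. Hence
  \[ y(S,u)=\frac{\sinh(S\sqrt\zeta)}{\sqrt\zeta}, \qquad z(S,u)=\cosh(S\sqrt\zeta)+(\theta-u)\,y(S,u). \]
  So the function~\eqref{E:F} that belongs to $\psi_\kappa$ is $\Delta$. For the bridge we have $Q=(\alpha_0-\alpha_1)\psi_\kappa$, and Proposition~\ref{P:Laplace} gives the relation between $F$ and $\Delta$ stated in Section~\ref{S:Intro}.

  Let $\kappa\neq0$. The zeros of $y(S,\cdot)$ are exactly $d_1,d_2,\dots$, and
  \[ \Delta(d_0)=1, \qquad \Delta(d_k)=(-1)^ke^{-\theta S} \quad (k\geq1). \]
  Thus $\Delta$ has a zero strictly between $d_{k-1}$ and $d_k$. By Proposition~\ref{P:Zeros}(ii) it has only one. The series in~(i) is now~\eqref{E:Upper} or~\eqref{E:Lower}. The bound~\eqref{E:Error} is the bound of Theorem~\ref{T:Smirnov}(i), or its mirror image, at $r=d_{2n}$.

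  Let $\kappa\leq0$. Then $y(S,u)>0$ for $u>0$, so $\Delta$ has at most one positive zero. It has one, since $\Delta(u)\to-\infty$ as $u\to\infty$. For $x>0$, \eqref{E:Single} is~\eqref{E:Upper}. The case $x=0$ follows by monotone convergence.
\end{proof}

\subsection{Dependence on the drift}

\begin{theorem}\label{T:Mono}
  Fix $S>0$ and $\kappa,x\in\R$, and let $G(\theta)=\Prob_\theta(\psi_\kappa\leq x)$.
  \begin{enumerate}
    \item $G$ is real analytic, and $G(\theta)\to0$ as $\theta\to-\infty$. As $\theta\to\infty$, $G(\theta)$ tends to $1$ if $x>0$ and to $0$ if $x<0$.
    \item If $\kappa<0$, then $G$ is strictly increasing on $(-\infty,\kappa/2]$.
    \item If $x>0$, or if $x=0$ and $\kappa<0$, then $G$ is strictly increasing on $\R$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Passing to $Y_{St}/\sqrt S$ replaces $(S,\theta,\kappa,x)$ by $(1,\theta S,\kappa S,x/S)$. So we may assume $S=1$.

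  \emph{Proof of (i).} By~\eqref{E:Density},
  \[ L_\theta=\exp\Big(\frac\theta2(1-Y_1^2)-\frac{\theta^2}{2}\int_0^1Y^2\,dt\Big). \]
  Given $\theta'\in\R$ and $\varepsilon>0$, we have $|L_\theta|\leq L_{\theta'}e^{\varepsilon(1+\psi_1)}$ for all complex $\theta$ close to $\theta'$. For small $\varepsilon$ this bound is $\Prob_0$-integrable by Proposition~\ref{P:Laplace}. Hence $G$ is analytic.

  For $\theta>0$ we have $\E_\theta Y_t^2\leq1/(2\theta)$, so $\psi_\kappa\to0$ in law as $\theta\to\infty$. For $\theta<0$ put $\sigma^2=\E_\theta Y_1^2=(e^{2|\theta|}-1)/(2|\theta|)$. Then $\E_\theta\int_0^1Y^2dt=(\sigma^2-1)/(2|\theta|)$. As $\theta\to-\infty$, it follows that $\psi_\kappa/\sigma^2$ converges in law to the square of a standard normal variable, while $\sigma^2\to\infty$. This proves~(i).

  Under the assumptions of~(ii) or~(iii), $G$ is positive, so by~(i) it is not constant on any interval. It is therefore enough to show that $G$ is non-decreasing on the stated sets. We distinguish three cases.

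  \emph{The case $\kappa\geq0$.} The process $Z=Y^2$ solves
  \[ dZ=(1-2\theta|Z|)\,dt+2\sqrt{|Z|}\,d\tilde B, \qquad Z_0=0, \]
  for a Brownian motion $\tilde B$. The drift is Lipschitz and non-increasing in $\theta$, and the diffusion coefficient is H\"older continuous of order $1/2$. By the Yamada--Watanabe theorem and the comparison theorem \cite[Propositions~5.2.13 and~5.2.18, Corollary~5.3.23]{KarShr}, solutions for two values of $\theta$ can be driven by the same $\tilde B$, and the one with the larger $\theta$ stays below the other. Since $\psi_\kappa$ is a non-decreasing functional of $Z$, the function $G$ is non-decreasing.

  For the other two cases let $\kappa<0$. We write $\Delta(\theta,u)$ to show the dependence on $\theta$, and put
  \begin{equation}\label{E:sw}
    s(\zeta)=\frac{\sinh\sqrt\zeta}{\sqrt\zeta}, \qquad w(\zeta)=\sqrt\zeta\coth\sqrt\zeta=1+2\sum_{k=1}^\infty\frac{\zeta}{\zeta+k^2\pi^2}.
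  \end{equation}
  The series shows that $w'>0$ at all real points other than the poles. With $s$ and $w$ evaluated at $\zeta=\theta^2-\kappa u$, we have
  \begin{equation}\label{E:eta}
    -\Delta(\theta,u)=e^{-\theta}s\,\eta, \qquad \eta:=u-\theta-w.
  \end{equation}
  The zeros of $\Delta$ are $v_0>0>v_1>v_2>\cdots$. At each of them $s=y(1,u)$ is non-zero, so $\eta=0$. Since $\partial_u\eta=1+\kappa w'$, Proposition~\ref{P:Zeros}(i) says that
  \begin{equation}\label{E:Sign}
    v_k\,(1+\kappa w')>0 \qquad\text{at } u=v_k.
  \end{equation}
  By the implicit function theorem each $v_k$ is smooth in $\theta$, with derivative
  \begin{equation}\label{E:vdot}
    \dot v_k=\frac{1+2\theta w'}{1+\kappa w'}\bigg|_{u=v_k}.
  \end{equation}
  At $u=v_0$ we have $\zeta>\theta^2$, so $2|\theta|w'<1$ by Lemma~\ref{L:w}. Hence
  \begin{equation}\label{E:v0}
    \dot v_0>0 \qquad\text{for all } \theta\in\R.
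  \end{equation}

  \emph{The case $\kappa<0$, $\theta\leq\kappa/2$.} For $k\geq1$, \eqref{E:Sign} gives $1+2\theta w'\leq1+\kappa w'<0$ at $u=v_k$. So $\dot v_k>0$ for these $k$ as well, and all the numbers $1/v_k$, $k\geq0$, decrease with $\theta$. The entire function $\Delta(\theta,\cdot)$ has order $1/2$, and therefore equals $\prod_{k\geq0}(1-u/v_k)$. By Proposition~\ref{P:Laplace}, $\psi_\kappa$ has the law of $\sum_{k\geq0}\NN_k^2/v_k$. Every term of this sum decreases with $\theta$. Thus $G$ is non-decreasing on $(-\infty,\kappa/2]$ for every $x$, which proves~(ii).

  \emph{The case $\kappa<0$, $\theta\geq\kappa/2$, $x\geq0$.} Substituting $u=rv_0(\theta)$ in~\eqref{E:Single}, we get
  \[ 1-G(\theta)=\frac1\pi\int_1^\infty\frac{e^{-xrv_0(\theta)/2}}{r\sqrt{-\Delta(\theta,rv_0(\theta))}}\,dr. \]
  For each $r>1$ the numerator is non-increasing in $\theta$ by~\eqref{E:v0}. The denominator is non-decreasing on $[\kappa/2,\infty)$ by Lemma~\ref{L:Key}. Hence $G$ is non-decreasing there. Together with the two previous cases this proves~(iii).
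\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Power}]
  Take $x=x_q$ in Theorem~\ref{T:Mono}. Then $\beta(\alpha)=G(\alpha-1/2)$ if $\alpha_0<\alpha_1$, and $\beta(\alpha)=1-G(\alpha-1/2)$ if $\alpha_0>\alpha_1$. Condition~\eqref{E:Level} is equivalent to $x_q\geq0$, and $x_q\leq0$ is possible only for $\kappa<0$.

  If $x_q\geq0$, then $\beta$ is strictly monotone by Theorem~\ref{T:Mono}(iii), and it increases in the direction from $\alpha_0$ to $\alpha_1$. Thus $\beta\leq q$ on $A_0$, $\beta>q$ outside $A_0$, and $\inf_{A_1}\beta=\beta(\alpha_1)$. Any test of level $q$ for $A_0$ has level $q$ at $\alpha_0$. By the Neyman--Pearson Lemma its power at $\alpha_1$ is at most $\beta(\alpha_1)$. This proves~(i).

  If $x_q<0$, then~(ii) follows from parts (i) and~(ii) of Theorem~\ref{T:Mono}, because $\theta\leq\kappa/2$ means $\alpha\leq(\alpha_0+\alpha_1)/2$. In this case $\beta$ is non-constant and has equal limits at $\pm\infty$, so it is not monotone.
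\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:CI}]
  The first assertion follows from~\eqref{E:MLE} and Theorem~\ref{T:Mono} with $x=S$. It implies that the stated set is a non-empty compact interval. The estimator $\hat\alpha$ has no atoms, because $\psi_{2\xi-1}$ has none for any $\xi$. Hence $K(\alpha,\hat\alpha)$ is uniformly distributed on $(0,1)$ under $\Prob^{(\alpha)}$, which gives the coverage probability.
\end{proof}

\section{Remaining proofs}\label{S:Details}

\begin{lemma}\label{L:Growth}
  Let $T>0$, $a,b\in L_2([0,T])$ and $c\in L_1([0,T])$. The fundamental matrix of~\eqref{E:System} satisfies $\ln\|\Phi(T,u)\|=o(|u|)$ as $|u|\to\infty$ in the complex plane.
\end{lemma}

\begin{proof}
  Fix $\varepsilon>0$ and choose $\tilde b\in C^1([0,T])$ with $\|b-\tilde b\|_{L_2}\leq\varepsilon$. Let $|u|\geq1$, let $(y,z)$ be any solution of~\eqref{E:System}, and put
  \[ \tilde z=z+u\tilde by, \qquad \tilde p=p-u\tilde b=u(b-\tilde b)-a. \]
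  Then $y'=\tilde py+\tilde z$, and
  \[ \tilde z'=\big(a^2-u(c-\tilde b')-p\tilde p\big)y-\tilde pz=\big(a^2-u(c-\tilde b')-\tilde p^2\big)y-\tilde p\tilde z. \]
  Hence $V=\max(\varepsilon|u||y|,|\tilde z|)$ satisfies $V(t)\leq V(0)+\int_0^t\omega V$, where
  \[ \omega=|\tilde p|+\varepsilon|u|+\frac{a^2+|u||c-\tilde b'|+|\tilde p|^2}{\varepsilon|u|}. \]
  Since $\|\tilde p\|_{L_2}\leq\varepsilon|u|+\|a\|_{L_2}$, we have
  \[ \int_0^T\omega\,dt\leq(\sqrt T+T+1)\,\varepsilon|u|+C_\varepsilon, \]
  with $C_\varepsilon$ independent of $u$. The map $(y,z)\mapsto(\varepsilon|u|y,\tilde z)$ and its inverse have norm $O(|u|)$, uniformly in $t$. Gronwall's inequality therefore gives
  \[ \limsup_{|u|\to\infty}|u|^{-1}\ln\|\Phi(T,u)\|\leq(\sqrt T+T+1)\,\varepsilon. \]
  As $\varepsilon$ is arbitrary and $\|\Phi\|\geq1$ by~\eqref{E:Det}, the lemma follows.
\end{proof}

In the last two lemmas $s$ and $w$ are the functions in~\eqref{E:sw}, and $\ell=s'/s$.

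\begin{lemma}\label{L:w}
  For $\zeta>0$ we have
  \[ w=1+2\zeta\ell, \qquad w'+w\ell=\tfrac12, \]
  and
  \[ w>\sqrt\zeta, \qquad w''<0, \qquad 0<\ell<w'<\frac{1}{2\sqrt\zeta}. \]
\end{lemma}

\begin{proof}
  The first identity comes from differentiating $\ln s$, and the second from $(ws)'=(\cosh\sqrt\zeta)'=s/2$. We have $w>\sqrt\zeta$ because $\coth>1$. The series in~\eqref{E:sw} gives $w''<0$ and $w>1$, and the latter implies $\ell>0$. Put $\gamma=\sqrt\zeta$. By the first identity, $2\gamma\ell=\coth\gamma-1/\gamma$ and
  \[ w'-\ell=\ell+2\zeta\ell'=\frac{d}{d\gamma}(\gamma\ell)=\frac12\Big(\frac1{\gamma^2}-\frac1{\sinh^2\gamma}\Big)>0. \]
  Finally,
  \[ 1-2\gamma w'=1-\coth\gamma+\frac{\gamma}{\sinh^2\gamma}=\frac{\gamma-(1-e^{-2\gamma})/2}{\sinh^2\gamma}>0. \qedhere \]
\end{proof}

\begin{lemma}\label{L:Key}
  Let $S=1$, $\kappa<0$ and $r>1$. Then $\theta\mapsto-\Delta(\theta,rv_0(\theta))$ is non-decreasing on $[\kappa/2,\infty)$.
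\end{lemma}

\begin{proof}
  Fix $\theta\geq\kappa/2$. For $u\geq v_0$ put $\delta=-\kappa u>0$ and $\zeta=\theta^2+\delta$. In this range $\Delta\leq0$ and $s>0$, so the quantity $\eta=u-\theta-w$ of~\eqref{E:eta} is non-negative. Define
  \[ N=1+2\theta w', \qquad M=\theta+w-\delta w'. \]
  As $\sqrt\zeta>|\theta|$, Lemma~\ref{L:w} gives
  \[ 0<\delta w'<\frac{(\sqrt\zeta+\theta)(\sqrt\zeta-\theta)}{2\sqrt\zeta}<\sqrt\zeta+\theta<\theta+w. \]
  So $M>0$ and $\theta+w>0$. Differentiating~\eqref{E:eta} and using $u=\eta+\theta+w$, we find
  \begin{align*}
    \partial_\theta(-\Delta)&=-e^{-\theta}s\,\big(N+\eta(1-2\theta\ell)\big),\\
    u\,\partial_u(-\Delta)&=e^{-\theta}s\,\big(\delta\ell\eta+u-\delta w'\big)=e^{-\theta}s\,\big(M+\eta(1+\delta\ell)\big).
  \end{align*}
  With $\rho=\dot v_0/v_0$, the chain rule yields
  \begin{equation}\label{E:Chain}
    \frac{d}{d\theta}\big(-\Delta(\theta,rv_0(\theta))\big)=e^{-\theta}s\,\Big([\rho M-N]+\eta\,\big[\rho(1+\delta\ell)-(1-2\theta\ell)\big]\Big),
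  \end{equation}
  where the right side is evaluated at $u=rv_0$. We show that both square brackets are non-negative.

  At $u=v_0$ we have $\eta=0$ and thus $M=v_0(1+\kappa w')$. By~\eqref{E:vdot}, $\rho$ is therefore the value of $N/M$ at $u=v_0$. For fixed $\theta$ we have $\partial_\zeta N=2\theta w''$ and $\partial_\zeta M=-\delta w''$, so
  \[ \partial_\zeta\frac NM=\frac{w''\,(2\theta M+\delta N)}{M^2}=\frac{w''\,\big(2\theta(\theta+w)+\delta\big)}{M^2}. \]
  For $u\geq v_0$, the inequality $\eta\geq0$ gives $\delta\geq-\kappa(\theta+w)$. Hence
  \[ 2\theta(\theta+w)+\delta\geq(2\theta-\kappa)(\theta+w)\geq0. \]
  Since $w''<0$ and $\zeta$ increases with $u$, it follows that
  \begin{equation}\label{E:NM}
    N/M\leq\rho \qquad\text{for all } u\geq v_0.
  \end{equation}
  This settles the first bracket.

  For the second bracket, the two identities of Lemma~\ref{L:w} give
  \begin{align*}
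    &N(1+\delta\ell)-M(1-2\theta\ell)\\
    &\qquad=(1-w)+\theta\big(2(w'+w\ell)-1\big)+2\theta^2\ell+\delta(\ell+w')\\
    &\qquad=-2\zeta\ell+2\theta^2\ell+\delta(\ell+w')\\
    &\qquad=\delta(w'-\ell),
  \end{align*}
  which is positive by the same lemma. Together with~\eqref{E:NM} and $1+\delta\ell>0$, this shows that
  \[ 1-2\theta\ell<\frac NM\,(1+\delta\ell)\leq\rho\,(1+\delta\ell). \]
  So the derivative~\eqref{E:Chain} is non-negative.
\end{proof}

\end{document}
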